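# A Sharp Matrix–Vector Lower Bound for Calibrating the Spectral Kernel Two-Sample Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel two-sample test of Gretton, Fukumizu, Harchaoui and Sriperumbudur takes its threshold from a weighted sum of $\chi^2$ variables, whose weights are the eigenvalues of the centred Gram matrix. We determine how accurately this threshold can be computed without diagonalizing the matrix. Suppose that a procedure is told the traces of the first $r\ge1$ powers of the matrix, and otherwise sees it only through $q$ exact matrix–vector products, made in $p$ adaptive passes. Fix $r$ and the test level, and let the sample size exceed a constant multiple of $q$. We prove that the best worst-case error in tail probability, attainable with probability $2/3$, has order exactly $q^{-\min\{p,(r+1)/2\}}$. The lower bound covers all randomized procedures in this model, and is attained by an explicit determinant formula. Thus the products from which a multiplier bootstrap obtains error $q^{-1/2}$ already determine the threshold to error $q^{-1}$. A second pass and the Frobenius norm together give $q^{-3/2}$, although neither improves the exponent alone.

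## 1 Introduction

Kernel embeddings turn the comparison of two distributions into the comparison of two points in a Hilbert space. The distance between these points, the maximum mean discrepancy (MMD), gives a two-sample test on any domain that carries a kernel [8]. Much of the cost of the test lies in finding its threshold.

Gretton et al. [9] obtain a consistent threshold from the spectrum of the Gram matrix, and put it forward as a cheaper alternative to resampling. Standard diagonalization takes cubic time, however, so large samples call for an approximation. Three kinds are in use. Moment fits, such as the Gamma and Pearson curves, are not consistent in general. Resampling spends one matrix–vector product per replicate, and has Monte Carlo error of order $q^{-1/2}$ after $q$ replicates. Finally, one may keep only the leading eigenvalues, a possibility raised in [9], and fit the remainder by its moments [11].

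Our main result is a lower bound for every procedure built from spectral moments and matrix–vector products, together with a procedure that attains it. With $r$ moments, $q$ products and $p$ passes over the matrix, the optimal error at a fixed level and for large samples is of order
$$q^{-\beta},\qquad \beta:=\min\{p,(r+1)/2\}.\tag{1}$$
Each term in the minimum has its own cause. No choice of products can count the multiplicity of a much repeated eigenvalue exactly. With few passes, a large eigenvalue also cannot be fully separated from many small ones.

The closest earlier work concerns trace estimation. Hutch++ estimates the trace of a positive semidefinite matrix to relative error $O(1/q)$ [12], which is optimal [12, 14]. Its analysis, applied to the $(r+1)$th power of the matrix, already gives the exponent $(r+1)/2$ for that single trace when passes are not restricted. Krylov methods treat more general spectral sums [3, 13]. To our knowledge, the lower bound for a threshold in the presence of exact moments is new, as are both sides of the dependence on $p$. Other work counts kernel evaluations in learning problems [2, 7], or constructs two-sample tests that run in subquadratic time [5].

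Section 2 describes the computational model. In Section 3 we treat moments and leading eigenvalues, prove the lower bound, and give the matching estimate. Section 4 contains two examples. Two auxiliary lemmas are proved in the appendices.

## 2 Background

Take $m$ points from each of two distributions, and put $N=2m$. Let $K$ be the Gram matrix of the pooled sample, let $H=I-N^{-1}\mathbf 1\mathbf 1^\top$, and set $A=HKH/m$. The estimate in [9] of the null distribution of $m\,\mathrm{MMD}_u^2$ is
$$F_A(t):=\mathbf P\Big(\sum_l\lambda_l(g_l^2-1)\le t\Big),$$
where the $\lambda_l$ are the eigenvalues of $A$ and the $g_l$ are independent standard normal variables. We also write $F_\lambda$ for $F_A$. At level $\alpha\in(0,1)$, the error of a proposed threshold $t$ is
$$\mathrm{err}_A(t):=|1-F_A(t)-\alpha|.$$

Let $\mathcal G_N$ be the set of nonzero positive semidefinite $N\times N$ matrices with $A\mathbf 1=0$. Every member arises from the linear kernel on centred data, in which case $K=HKH$. Section 4 treats the Gaussian kernel.

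Write $s_j=\operatorname{tr}A^j$. For $j\geq2$, the $j$th cumulant of $F_A$ is $2^{j-1}(j-1)!\,s_j$. The values $s_1$ and $s_2=\|A\|_F^2$ cost $O(N^2)$ operations. This is the order of moment information used by a Gamma fit, while the Pearson fit of [9] goes to third order.

A **$(q,p,r)$-procedure** is given $s_1,\dots,s_r$. In each of at most $p$ passes, it chooses vectors $v$ using everything it has seen, and receives the products $Av$. It may request $q$ products in total. It may randomize, and all other computation is free and exact. We allow $p=\infty$.

Throughout, $r\ge1$ and $\alpha$ are fixed. Unless stated otherwise, the positive constants $c,C$ depend only on them, and may change from line to line.

## 3 Theory

We first show that two suitably matched spectra cannot share an accurate threshold. We then construct such spectra that products cannot distinguish. Finally, we give an estimate that attains the resulting bound.

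### 3.1 Estimates based on moments and leading eigenvalues

Let $\lambda,\tilde\lambda$ be nonnegative vectors of equal length, and let $\lambda_*$ be the largest entry of either. We call them **matched, with gap $\Delta$**, if $\Delta:=\sum\tilde\lambda_l^{r+1}-\sum\lambda_l^{r+1}>0$ and
$$\Big|\sum_l f(\tilde\lambda_l)-\sum_l f(\lambda_l)\Big|\le\Delta\sup_{[0,\lambda_*]}|f^{(r+1)}|\tag{2}$$
for every smooth complex function $f$. In particular, their first $r$ power sums agree. A pair remains matched if we rescale both vectors, repeat both equally often, or append common entries. To *normalize* a pair is to divide both vectors by $\|\lambda\|_2$.

We use two standard moment-matching devices (compare [4, 10]).

**Changing multiplicities.** Change the multiplicity of each value $i\in\{0,\dots,r+1\}$ by
$$d_i=(-1)^{r+1-i}\binom{r+1}{i}.$$
The difference in (2) is then the $(r+1)$th forward difference of $f$ at zero. The pair is therefore matched, with gap $(r+1)!$.

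**Moving roots.** For small $\zeta\ge0$, the equation $\prod_{j=1}^{r+1}(x-j)=\zeta$ has simple roots $x_j(\zeta)\in(1/2,r+2)$, with $|x_j(\zeta)-j|\le C\zeta$. Implicit differentiation gives
$$\frac{d}{d\zeta}\sum_jf(x_j)=\sum_j\frac{f'(x_j)}{\prod_{i\ne j}(x_j-x_i)}.$$
This is a divided difference of $f'$ of order $r$. Its modulus is at most $\sup|f^{(r+1)}|/r!$, and it equals $r+1$ when $f(x)=x^{r+1}$. Hence $x(0)$ and $x(\zeta)$ are matched for small $\zeta>0$, with gap $(r+1)\zeta$.

**Lemma 1** *There are $\theta\ge0$ and $\eta,c>0$, depending only on $r$ and $\alpha$, with the following property. Let $\lambda,\tilde\lambda$ be a normalized matched pair with $\lambda_*\le\eta$ and $\Delta\le\eta$. Put $F=F_{(\lambda,\theta)}$ and $\tilde F=F_{(\tilde\lambda,\theta)}$. Then, for every $t$,*
$$\max\{|1-F(t)-\alpha|,\ |1-\tilde F(t)-\alpha|\}\ge c\Delta.$$

**Proof** Let $G_\theta$ be the distribution function of $\sqrt2g_0+\theta(g_1^2-1)$, with density $h_\theta$ and $(1-\alpha)$-quantile $t_\theta$. We first choose $\theta$ so that
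$$h_\theta^{(r)}(t_\theta)\ne0.\tag{3}$$
Let $\varphi$ be the standard normal density, $x$ its $(1-\alpha)$-quantile, and $\mathrm{He}_j$ the probabilists' Hermite polynomials. If $\mathrm{He}_r(x)\neq0$, take $\theta=0$.

Otherwise, rescale $G_\theta$ to unit variance. For small $\theta>0$, its characteristic function is
$$e^{-\tau^2/2}\big(1+\gamma(i\tau)^3\big)+O\big(\theta^4(\tau^4+\tau^6)e^{-\tau^2/4}\big),\qquad\gamma\asymp\theta^3.$$
By Fourier inversion, its quantile is $x+\gamma\mathrm{He}_2(x)+O(\theta^4)$. The $r$th derivative of its density is $(-1)^r\varphi\,(\mathrm{He}_r+\gamma\mathrm{He}_{r+3})+O(\theta^4)$, uniformly. At the quantile, this derivative equals
$$(-1)^r\gamma\varphi(x)\,[\mathrm{He}_{r+3}-\mathrm{He}_2\mathrm{He}_{r+1}](x)+O(\theta^4).$$
Since $\mathrm{He}_r(x)=0$, the three-term recurrence reduces the bracket to $-(r+1)\mathrm{He}_{r+1}(x)$, which is nonzero. Thus (3) holds for some small $\theta>0$.

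Now let $\psi,\tilde\psi$ be the characteristic functions of $F,\tilde F$. Their logarithms are the sums, over the respective spectra, of
$$f_\tau(y)=-\tfrac12\log(1-2i\tau y)-i\tau y.$$
For $j\ge2$ we have $|f_\tau^{(j)}|\le\frac12(j-1)!\,|2\tau|^j$. Put $\delta(\tau)=\log\tilde\psi(\tau)-\log\psi(\tau)$. Applying (2) to $f_\tau$, and to $f_\tau$ minus its Taylor term of degree $r+1$, gives
$$|\delta(\tau)|\le C\Delta|\tau|^{r+1},\qquad\Big|\delta(\tau)-\frac{2^r\Delta}{r+1}(i\tau)^{r+1}\Big|\le C\Delta\eta|\tau|^{r+2}.$$

We have $\|\tilde\lambda\|_2\ge\|\lambda\|_2=1$, with equality if $r\geq2$. Concavity of the logarithm therefore gives
$$\max(|\psi|,|\tilde\psi|)\le(1+4\eta^2\tau^2)^{-1/(4\eta^2)}\le C(1+|\tau|)^{-r-3}$$
for all small $\eta$. Also, $|\tilde\psi-\psi|\le|\delta|\max(|\psi|,|\tilde\psi|)$, and $\psi$ tends to the characteristic function of $G_\theta$ as $\eta\to0$. Inversion and dominated convergence now yield
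$$F\to G_\theta,\qquad\frac{\tilde F-F}{\Delta}\to(-1)^{r+1}\frac{2^r}{r+1}h_\theta^{(r)},$$
uniformly in $t$ and over admissible pairs.

Fix $\eta$ small enough. By (3), $|\tilde F-F|\ge2c\Delta$ on a fixed neighbourhood of $t_\theta$. Outside it, $|1-F-\alpha|\ge c\geq c\Delta$, because $G_\theta$ is strictly increasing. ∎

The lemma already limits what truncating the spectrum can achieve.

**Proposition 2** *Let $q\geq1$ and $N\ge Cq$. If $\hat t$ is any function of $s_1,\dots,s_r$ and the $q$ largest eigenvalues, then $\mathrm{err}_A(\hat t)\ge cq^{-(r-1)/2}$ for some $A\in\mathcal G_N$.*

**Proof** Append $r+2$ to both $x(0)$ and $x(\zeta)$, repeat each vector $n$ times, and normalize. The largest entry is $O(n^{-1/2})$, and the gap has order $\zeta n^{-(r-1)/2}$. Lemma 1 applies if $\zeta$ is a small constant and $n$ is a large constant multiple of $q$. After appending $\theta$, the two spectra have the same $q$ largest entries and the same first $r$ power sums. They therefore receive the same threshold. ∎

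### 3.2 A lower bound for estimates using Gram matrix products

**Theorem 3** *Let $q\ge1$, $1\le p\le\infty$ and $N\ge Cq$, and let $\beta$ be as in (1). For every $(q,p,r)$-procedure returning a threshold $\hat t$, there is an $A\in\mathcal G_N$ such that*
$$\mathbf P\big(\mathrm{err}_A(\hat t)\ge cq^{-\beta}\big)\ge0.4.$$

**Proof** We construct random symmetric matrices $B,\tilde B$ of dimension $O(q)$ with two properties.

1. Their spectra are deterministic and, after normalization, satisfy Lemma 1 with $\Delta\ge cq^{-\beta}$.
2. For every deterministic procedure making $q$ products in $p$ passes, the transcripts under $B$ and $\tilde B$ are within $0.2$ in total variation.

These properties suffice. Normalize the matrices, append the eigenvalue $\theta$ as a separate block, and embed the result in $\mathbf 1^\perp\subset\mathbb R^N$ by a fixed isometry. A product with the resulting $A$ can be simulated by one product with the original matrix. The values $s_1,\dots,s_r$ are the same constants under both hypotheses.

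By Lemma 1, the two sets of thresholds with error below $c\Delta$ are disjoint. For each value of the procedure's random seed, the two success probabilities thus sum to at most $1.2$. Averaging gives a fixed matrix on which the procedure fails with probability at least $0.4$.

**Case 1: $p\ge(r+1)/2$.** Let $n=C_1q$ for a large integer $C_1$, and take
$$B=\bigoplus_{i=1}^{r+1}i\,\Pi_i,$$
where the $\Pi_i$ are independent, uniformly distributed orthogonal projections of rank $n$ in $\mathbb R^{2n}$. Define $\tilde B$ in the same way, with ranks $n+d_i$. The spectra differ by the change of multiplicities above. After normalization, $\lambda_*=O(n^{-1/2})$ and $\Delta\asymp n^{-(r+1)/2}$, so property 1 holds.

For property 2 we allow full adaptivity. As in the Wishart argument of [1], we show that the unexplored part of the matrix keeps its distributional form.

Consider a block $\Pi$ of rank $\rho$. After $t$ products, we maintain a known invariant subspace $W$ of dimension $2t$, on which $\Pi$ is known and has rank $t$. Given the history, the restriction of $\Pi$ to $W^\perp$ is uniform of rank $\rho-t$, independently across blocks.

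To answer the next query, it suffices to reveal $\Pi v$, where $v$ is the normalized component of the query in $W^\perp$. If this component vanishes, take any unit $v\in W^\perp$. Then
$$\Pi v=yv+\sqrt{y(1-y)}\,w,\qquad y\sim\mathrm{Beta}\Big(\frac{\rho-t}2,\frac{2n-\rho-t}2\Big).$$
Here $w$ is independent of $y$, and uniform among unit vectors orthogonal to $W$ and $v$. The plane spanned by $v,w$ is also spanned by $\Pi v$ and $v-\Pi v$. It is therefore invariant, and $\Pi$ is known on it and has rank one. The conditional law on the remaining space is rotation invariant, hence uniform. This continues the induction.

Only the law of $y$ depends on the hypothesis. With $a=(n-t)/2$ and $x=d_i/2$, the Kullback–Leibler divergence is
$$\mathrm{KL}\big(\mathrm{Beta}(a,a)\,\|\,\mathrm{Beta}(a+x,a-x)\big)=\log\frac{\Gamma(a+x)\Gamma(a-x)}{\Gamma(a)^2}\le\frac Cn.$$
The inequality uses $(\log\Gamma)''(u)\le2/u$ for $u\ge1$. By the chain rule, the divergence between transcripts is at most $Cq/n$. Pinsker's inequality gives property 2 when $C_1$ is large.

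**Case 2: $2p\le r$.** Fix an integer $m_0$ with $(r+2)/\sqrt{m_0}\le\eta$. Put $n=2m_0pq$ and $\zeta=c_1n^{-p}$, where $c_1$ is small. Give $B$ Haar-distributed eigenvectors and the eigenvalues
$$\frac{i}{\sqrt n}\quad(0\le i\le2p,\ n\text{ times each}),\qquad\frac{x_j(0)}{\sqrt{m_0}}\quad(1\le j\le r+1,\ m_0\text{ times each}).$$
We call the second group the spikes. Define $\tilde B$ by using $x_j(\zeta)$ in place of $x_j(0)$. We have $1\le\|B\|_F\le C$, and the gap has order $\zeta$, so property 1 holds.

Let $\Xi$ be a standard Gaussian matrix with $\kappa=pq\le n/2$ columns. By Lemma 5 in Appendix A, it suffices to compare the joint laws, under the two hypotheses, of
$$\Xi^\top B^j\Xi=\sum_{i=0}^{2p}\Big(\frac i{\sqrt n}\Big)^jW_i+\sum_l\mu_l^j\,w_lw_l^\top,\qquad0\le j\le2p.\tag{4}$$
Here $0^0=1$, the $\mu_l$ are the spikes, and $w_l\sim\mathcal N(0,I_\kappa)$. The $W_i$ are standard $\kappa\times\kappa$ Wishart matrices with $n$ degrees of freedom. All these random elements are independent.

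There are $O(1)$ spikes, so we may change them one at a time. Suppose that $\mu$ becomes $\tilde\mu=\mu+O(\zeta)$, and let $w$ be its vector. In the model with $\tilde\mu$, replace $w$ by $(\mu/\tilde\mu)^pw$. This changes the law by at most $C\zeta\sqrt\kappa$ in total variation. The contribution of the spike to (4) becomes
$$(\mu^j+e_j)ww^\top,\qquad|e_j|\le C\zeta,\qquad e_{2p}=0.$$

We absorb the errors $e_j$ into the Wishart matrices. Solve the Vandermonde system
$$\sum_{i=0}^{2p}i^ja_i=n^{j/2}e_j,\qquad0\le j\le2p.$$
Because $e_{2p}=0$, the solution satisfies $|a_i|\le C\zeta n^{p-1/2}$. The modified data are exactly the data of the model with $\mu$, with each $W_i$ replaced by $W_i+a_iww^\top$.

Condition on $w$, and rotate it onto the last coordinate axis. Only the last diagonal entry of $W_i$ is shifted. Given the other entries, this entry is a translate of a $\chi^2_{n-\kappa+1}$ variable, by Bartlett's decomposition. Its density is unimodal and at most $C/\sqrt n$. The shift therefore costs at most $C|a_i|\,\|w\|^2/\sqrt n$ in total variation.

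Averaging over $w$, and summing over $i$ and the spikes, bounds the total distance by
$$C\zeta\big(\sqrt\kappa+n^{p-1}\kappa\big)\le C\zeta n^p=Cc_1.$$
Property 2 follows when $c_1$ is small. ∎

### 3.3 A matching estimate

We approximate the transform
$$M(z):=\int e^{zt/2}\,dF_A(t)=e^{-(\ell(z)+s_1z)/2},\qquad\ell(z):=\log\det(I-zA),$$
continued analytically from the origin. For $t>-s_1$,
$$F_A(t)=\frac23-\frac1\pi\int_0^\infty\operatorname{Im}\big[M(z)e^{-zt/2}\big]\frac{du}u,\qquad z=ue^{i\pi/3}.\tag{5}$$
To see this, start from the inversion formula $1-F_A(t)=(2\pi i)^{-1}\int M(z)e^{-zt/2}\,dz/z$, on a vertical line just to the right of zero. Bend the line onto the rays of argument $\pm\pi/3$. The integrand is $O(|z|^{-3/2})$ at infinity in the region swept out, and the small arc at the origin contributes $1/3$.

Reducing $p$ to $\lceil(r+1)/2\rceil$, if it is larger, leaves $\beta$ unchanged. We may therefore assume $p\le r$. The procedure is as follows.

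1. Put $b=\lfloor q/p\rfloor$, and draw $\Omega\in\mathbb R^{N\times b}$ with independent $\mathcal N(0,1/b)$ entries. Compute $A\Omega,\dots,A^p\Omega$ in $p$ passes.
2. From their inner products, form
$$R_1=\Omega^\top A\Omega-(s_1/b)I,\qquad R_j=\Omega^\top A^j\Omega\quad(2\le j\le2p).$$
3. Set $L_0=I$ and $L_j=-\sum_{i=1}^jR_iL_{j-i}$, and define
$$D(z)=\det\Big(\sum_{j=0}^{2p}z^jL_j\Big).$$
4. Write $\log D(z)=-\sum_{j\ge1}\hat s_jz^j/j$ near zero. Continue the logarithm along the ray, and correct its first $r$ coefficients:
$$\hat\ell(z)=\log D(z)+\sum_{j=1}^r(\hat s_j-s_j)z^j/j.$$
5. Define $\hat F$ by (5), with $\hat\ell$ in place of $\ell$, stopping the integral at $U=(\log b)^2/\sqrt{\operatorname{tr}R_2}$. Return $\hat t=\sup\{t:\hat F(t)\le1-\alpha\}$.

If a step is undefined, or $q$ is below a constant depending on $r$, return $\hat F\equiv0$ and $\hat t=0$. If only the last supremum fails to be finite, keep $\hat F$ and return $\hat t=0$. Step 3 forms the denominator of a matrix Padé approximant. Such approximants are classical in Krylov model reduction [6].

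**Theorem 4** *For every $N$, $q\ge1$ and $A\in\mathcal G_N$, the following holds with probability at least $0.99$. For each $a\in(0,1)$,*
$$\sup_{t:\,F_A(t)\ge a}|\hat F(t)-F_A(t)|\le C_{r,a}\,q^{-\beta},$$
*and $\mathrm{err}_A(\hat t)\le Cq^{-\beta}$.*

**Proof** The procedure is scale equivariant, so assume $\|A\|_F=1$. We may also assume that $b$ exceeds a constant depending on $r$.

**A determinant identity.** Consider
$$X=\begin{pmatrix}A&-A\Omega\\ \Omega^\top A&-R_1\end{pmatrix}.\tag{6}$$
The Schur complement of $I-zA$ in $I-zX$ is $I+R(z)$, where
$$R(z)=zR_1+z^2\Omega^\top A(I-zA)^{-1}A\Omega.$$
The lower right block of $(I-zX)^{-1}$ is thus $(I+R(z))^{-1}$. Comparing power series shows that $L_j=(X^j)_{22}$ for $j\le2p$. We use this formula to define $L_j$ for all $j$.

Put $T(z)=\sum_{j>2p}z^jL_j$. Wherever $I-zA$ is invertible and $\sum z^jX^j$ converges,
$$D(z)=\det(I-zA)\,\frac{\det\big(I-(I+R(z))T(z)\big)}{\det(I-zX)}.\tag{7}$$

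**Bounds on the two extra factors.** By Lemma 6 in Appendix B and Markov's inequality, with probability at least $0.995$,
$$\begin{aligned}\|X^j\|_F+|\operatorname{tr}L_j|&\le Cb^{-(j-1)/2}&&(1\le j\le4r),\\ |\operatorname{tr}X^j|&\le Cb^{-j/2}&&(2\le j\le4r).\end{aligned}\tag{8}$$
The variable $\operatorname{tr}R_2$ has mean one and variance at most $2/b$. Hence, with probability at least $0.99$, both (8) and $\frac12\log^2b\le U\le2\log^2b$ hold. We work on this event.

For $j>4r$, factor $X^j$ into copies of $X^2$ and at most one $X$. Its trace norm is then at most $C^jb^{-(j-1)/4}$. This also bounds $|\operatorname{tr}X^j|$, $\|L_j\|_F$ and $|\operatorname{tr}L_j|$. All the series therefore converge geometrically for $|z|\le2\log^2b$.

Write $\omega(z)$ for a quantity of the form $C|z|(1+|z|)^C$. Summing the series gives
$$\|T(z)\|_F+|\operatorname{tr}T(z)|\le\omega(z)b^{-p},\qquad\Big|\sum_{j>r}\frac{z^j}j\operatorname{tr}X^j\Big|\le\omega(z)b^{-(r+1)/2}.\tag{9}$$

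Let $z$ lie in the disc $|z|\le1/2$, or on the ray with $|z|\le2\log^2b$. Then $\|(I-zA)^{-1}\|\le2$, so (8) with $j=1$ gives $\|R(z)\|_F\le\omega(z)$. For $\|Y\|_F\le1/2$ we have $|\log\det(I-Y)|\le|\operatorname{tr}Y|+\|Y\|_F^2$. Consequently,
$$\big|\log\det\big(I-(I+R(z))T(z)\big)\big|\le\omega(z)b^{-p}.$$
By Cauchy's estimate on the disc, the first $r$ Taylor coefficients of this logarithm are also $O(b^{-p})$.

Step 4 removes the Taylor polynomial of degree $r$ from $\log D-\ell$. What remains of $-\log\det(I-zX)$ is the second series in (9). Thus (7) gives
$$|\hat\ell(z)-\ell(z)|\le\omega(z)\big(b^{-p}+b^{-(r+1)/2}\big)\le\omega(z)b^{-\beta}.\tag{10}$$

**Inversion.** On the ray, $|1-z\lambda|^2=1-u\lambda+u^2\lambda^2\ge(1+u\lambda)^{-1}$. Multiplying over the eigenvalues gives $|M(z)|\le M(-u)^{-1/2}$.

Choose $t_0$ with $F_A(t_0)=a/2$. Markov's inequality gives $a/2\le e^{ut_0/2}M(-u)$, and therefore
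$$|M(z)e^{-zt/2}|\le(2/a)^{1/2}e^{-u(t-t_0)/4}.$$
The characteristic function $\psi$ of $F_A$ satisfies $|\psi(\tau)|\le(1+4\tau^2)^{-1/4}$. Esseen's concentration inequality bounds the mass of any interval of length $h$ by $Ch\int_0^{1/h}|\psi|\le C\sqrt h$. Hence $F_A(t)\ge a$ implies $t-t_0\ge ca^2$.

The right side of (10) is at most one for $u\le U$ and large $b$. It follows from (5) that
$$|\hat F(t)-F_A(t)|\le C_{r,a}\Big(b^{-\beta}\int_0^\infty(1+u)^Ce^{-ca^2u}\,du+\int_U^\infty e^{-ca^2u}\frac{du}u\Big)\le C_{r,a}b^{-\beta}.$$

Finally, take $a=(1-\alpha)/2$. Once the last bound is below $\min(a,\alpha)$, the threshold $\hat t$ is finite and $F_A(\hat t)\ge a$. By continuity, $\hat F(\hat t)=1-\alpha$, which proves the second claim. Smaller values of $q$ are covered by increasing $C$. ∎

### 3.4 Discussion

One pass of $N$ products reveals the whole matrix. Theorems 3 and 4 therefore show that, for small $\varepsilon$ and large $N$,
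$$\Theta\big(\min\{N,\varepsilon^{-1/\beta}\}\big)$$
products are necessary and sufficient for error $\varepsilon$ with probability $2/3$. Table 1 lists the main cases. With enough passes, $q$ products give a worst-case error smaller, by a factor of order $q$ or more, than any use of the $q$ leading eigenvalues with the same moments.

| Method or information | Order of error | Status |
|---|---|---|
| $q$ Monte Carlo replicates | $q^{-1/2}$ | classical |
| $q$ leading eigenvalues, $r=2$ | at least $q^{-1/2}$ | Proposition 2 |
| One pass, any fixed $r$ | $q^{-1}$ | optimal |
| Any number of passes, $r=1$ | $q^{-1}$ | optimal |
| Two or more passes, $r=2$ | $q^{-3/2}$ | optimal |
| Two or more passes, $r=3$ | $q^{-2}$ | optimal |

Table 1: Worst-case error in tail probability, for fixed $\alpha$ and $N\ge Cq$.

These results concern the computation of the spectral threshold. They do not bound the statistical error of $F_A$. Nor do they conflict with the exact level of a Monte Carlo permutation test, which holds on average over its randomization. The lower bound does not cover algorithms that make other use of the matrix entries, or of low-dimensional structure in the data.

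## 4 Examples

Both examples are analytic; we report no numerical experiments.

**Reusing the bootstrap products.** For $p=r=1$, the estimated transform is
$$\hat M(z)=e^{-z\operatorname{tr}R_1/2}\det\big(I-zR_1+z^2(R_1^2-R_2)\big)^{-1/2}.$$
The diagonal entries of $qR_1$ are independent draws from $F_A$. They are exactly the replicates of the Gaussian multiplier bootstrap, whose empirical quantile has error of order $q^{-1/2}$. The determinant uses the same products $A\Omega$, and has error $O(q^{-1})$.

To reach error $m^{-1/2}$, the bootstrap thus needs order $m$ products, whereas this formula needs $O(m^{1/2})$. The version with $p=r=2$ needs $O(m^{1/3})$.

**The Gaussian kernel.** Theorem 3 also holds for centred Gaussian Gram matrices of points in $\mathbb R^{N-1}$, with products taken against the centred matrix.

Replace each hard matrix $A$ by $A'=A+\xi H$, with $\xi>0$. Products with $A'$ and with $A$ carry the same information, and the power sums still agree under the two hypotheses. For small $\xi$, the two null distributions change uniformly by less than half the bound in Lemma 1.

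For a small $\epsilon>0$, put
$$K_{ij}=1-\tfrac\epsilon2\big(A'_{ii}+A'_{jj}-2A'_{ij}\big),\qquad S_{ij}=-\log K_{ij}.$$
Then $HKH=\epsilon A'$, the diagonal of $S$ is zero, and $-HSH=\epsilon A'+O(\epsilon^2)$. The last matrix is positive definite on $\mathbf 1^\perp$, for one sufficiently small $\epsilon$ common to all the hard matrices. Take points $x_i$ with Gram matrix $-HSH/2$. They satisfy $\|x_i-x_j\|^2=S_{ij}$, so $K_{ij}=\exp(-\|x_i-x_j\|^2)$. The known scale factor $\epsilon/m$ does not affect the problem.

## 5 Conclusion

At a fixed level, we have found the optimal worst-case trade-off between moments, matrix–vector products and passes in computing the threshold of the spectral two-sample test. Resampling and spectral truncation both fall polynomially short of it, and a determinant of a small matrix polynomial attains it. We have not determined the dependence on $\alpha$ as $\alpha\to0$, or the behaviour of the estimate in finite precision.

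## A Reduction of adaptive passes to Gaussian blocks

The idea of simulating adaptive products by a block Krylov method is due to Chewi et al. [4]. We need a version in which the depth is the number of passes, and prove it here.

**Lemma 5** *Let $B,\tilde B$ be $d\times d$ symmetric matrices with fixed spectra and Haar-distributed eigenvectors, where $d\ge p(p+1)q$. Let $\Xi$ be an independent $d\times pq$ standard Gaussian matrix. For any deterministic procedure making $q$ products in $p$ passes, the total variation distance between its two transcripts is at most that between $(\Xi^\top B^j\Xi)_{0\le j\le2p}$ and $(\Xi^\top\tilde B^j\Xi)_{0\le j\le2p}$.*

**Proof** We give the procedure extra information, maintaining an ordered orthonormal list of vectors that is initially empty. Pass $t$ has three steps.

1. The procedure appends $q$ orthonormal vectors, chosen so that the list spans its queries for this pass.
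2. The matrix is applied to every vector in the list.
3. Gram–Schmidt is applied to the products, and the nonzero normalized residuals are appended.

Let $Y_t$ record the coordinates of the products in the extended list. The list never exceeds $p(p+1)q$ vectors, and this enlarged history determines the original transcript.

Complete the list after pass $t$ to an orthonormal basis, using only the history. We claim that the conditional law of the matrix in this basis depends only on its spectrum and on $Y_1,\dots,Y_t$. We also claim that this law is invariant under orthogonal maps fixing the list. Both claims hold at $t=0$.

Suppose that they hold after pass $t$. By invariance, we may take the next $q$ basis vectors to be those chosen in step 1. In this basis, step 2 multiplies a fixed initial set of coordinate vectors, whatever the procedure. The conditional law of $Y_{t+1}$ therefore depends only on the spectrum and on $Y_1,\dots,Y_t$.

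Consider the orthogonal maps that fix the multiplied vectors. They preserve both the conditional law of the matrix and the value of $Y_{t+1}$. They also act transitively on the possible frames appended in step 3. Given $Y_{t+1}$, this frame is therefore uniform, under either spectrum. Moreover, the conditional law of the matrix in a basis extending the frame does not depend on the frame, and is invariant under the maps fixing it. This proves both claims for $t+1$.

Consequently, the law of $Y=(Y_1,\dots,Y_p)$ is the same for every procedure. The rest of the history is generated from $Y$ by a randomization that does not depend on the spectrum. The distance between transcripts is thus at most the distance between the two laws of $Y$.

To bound the latter, use the procedure that obtains its new vectors by orthogonalizing the next $q$ columns of $\Xi$ against the list. Every vector it encounters is a linear combination of the columns of $\Xi,B\Xi,\dots,B^p\Xi$. The coefficients are determined by the inner products of these columns. Hence $Y$ is a function of $(\Xi^\top B^j\Xi)_{0\le j\le2p}$, and the function is the same under both hypotheses. ∎

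## B Moment bounds for the block matrix

**Lemma 6** *Let $A$ be symmetric with $\|A\|_F\le1$, and let $X$ be as in (6). There are constants $C_j$, depending only on $j$, such that*
$$\mathbf E\|X^j\|_F^2+\mathbf E|\operatorname{tr}(X^j)_{22}|^2\le C_jb^{-(j-1)}\quad(j\ge1),\qquad\mathbf E|\operatorname{tr}X^j|^2\le C_jb^{-j}\quad(j\ge2).$$

**Proof** First suppose that $\operatorname{tr}A=0$, and allow $\|A\|_F\le2$. Then $|\operatorname{tr}A^a|\le2^a$ for every $a\ge1$. Put
$$J=I-\Omega\Omega^\top=\frac1b\sum_{i=1}^b(I-w_iw_i^\top),$$
where the $w_i$ are independent standard Gaussian vectors.

Consider a fixed product of traces of words in $A$ and $J$, with $n$ factors $J$ in all. Suppose that each $J$ is followed cyclically by a positive power of $A$. We claim that its expectation is $O(b^{-n/2})$.

Expand each $J$ as a sum. A term in which some index appears exactly once has mean zero, so only $O(b^{n/2})$ terms remain, each with coefficient $b^{-n}$. By Wick's formula, the expectation of each is a signed sum of boundedly many products of traces $\operatorname{tr}A^a$, all with $a\ge1$. Each is therefore bounded, which proves the claim.

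Now put $Z=A(JA)^{j-1}$. Since $\operatorname{tr}A=0$,
$$X^j=\begin{pmatrix}I\\ \Omega^\top\end{pmatrix}Z\begin{pmatrix}I&-\Omega\end{pmatrix}.$$
It follows that
$$\|X^j\|_F^2=\operatorname{tr}\big[(2I-J)Z(2I-J)Z\big],\qquad\operatorname{tr}(X^j)_{22}=-\operatorname{tr}[Z(I-J)],\qquad\operatorname{tr}X^j=\operatorname{tr}(AJ)^j.$$
Every term in the first expression, and in the square of the second, has at least $2(j-1)$ factors $J$. The square of the third has $2j$. The claim gives the stated bounds.

For general $A$, apply this result to the traceless matrix
$$A\oplus(-s_1/\nu)I_\nu,$$
adding $\nu$ independent rows to $\Omega$. Its Frobenius norm is at most $2$ for large $\nu$. As $\nu\to\infty$, the law of large numbers shows that the lower right block of the corresponding matrix (6) tends almost surely to
$$-\Omega^\top A\Omega+(s_1/b)I=-R_1.$$
The added rows and columns tend to zero in Frobenius norm. All the quantities in the lemma therefore converge to those for $X$; for $\operatorname{tr}X^j$, this uses $j\ge2$. Fatou's lemma completes the proof. ∎
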